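# Sharp Lower Bounds for Computing the Generalized Cauchy Point in Limited Memory Methods with Box Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Limited memory methods for box constrained optimization, such as L-BFGS-B and the bundle method LMBM-B, select their active set at the generalized Cauchy point. Their matrix calculations take linear time, but this point is found by ordering up to $n$ breakpoints. In this paper, we prove that the resulting cost is unavoidable in the algebraic computation tree model, even for randomized algorithms with bounded error. For every nondiagonal positive definite matrix and every bounded box with nonempty interior, finding the active set takes $\Omega(n\log n)$ operations in the worst case. For a positive diagonal matrix with $k$ entries above the smallest one, the cost is $\Theta(n\log(k+2))$. With admissible parameter values, hard instances occur in the second iteration of LMBM-B on the maximum of two linear functions. If their variables are divided equally between two processors, $\Omega(n)$ bits must be exchanged. For the same instances, with data of $O(\log n)$ bits, the exact minimizer of the quadratic model over the box needs only $O(n)$ operations and $O(\log^2 n)$ bits of communication.

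**Keywords:** Bound constraints, limited memory methods, bundle methods, generalized Cauchy point, lower bounds, communication complexity.

## 1 Introduction

In this paper, we study how cheap an iteration of the limited memory bundle method LMBM-B of Karmitsa and Mäkelä [13] can be made. The method is intended for large nonsmooth problems

$$\begin{cases}\text{minimize} & f(x)\\ \text{subject to} & x^l\le x\le x^u,\end{cases}\tag{1}$$

where $x\in\mathbb R^n$. We assume throughout that the bounds are finite and that $x_i^l<x_i^u$ for all $i$.

At a feasible point $x$, the method models the change of $f$ along a step $z$ by

$$q(z)=\xi^Tz+\tfrac12z^TBz,\tag{2}$$

where $\xi$ is an aggregate subgradient and $B$ is symmetric and positive definite. It projects the ray $x-t\xi$, $t\ge0$, onto the box and follows this path to the first local minimizer of the model. That point is the generalized Cauchy point of Conn, Gould, and Toint [8]. The variables that lie on a bound there form the active set, and the model is then minimized approximately over the other variables. The scheme comes from L-BFGS-B [6].

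With a bounded number of correction pairs, the matrix calculations of LMBM-B take $O(n)$ operations. The Cauchy point is found by passing the breakpoints of the path in order, using a heap, which may take order $n\log n$ operations. In several similar problems, sorting can be replaced by median finding. This is so for the continuous quadratic knapsack problem [5] and for separable convex quadratic programs with a fixed number of linking constraints [19]. One might expect the same here.

The Cauchy point is also troublesome in parallel computing. Limited memory matrix calculations can be distributed by exchanging a few inner products [7]. In contrast, GPU implementations approximate the Cauchy point [9] or avoid it [16]. Active set rules that do not use it have also been proposed for nonsmooth problems [14]. We know of no earlier nontrivial lower bound for its computation.

We prove the following worst-case results.

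- For every fixed nondiagonal $B$, a randomized algebraic computation tree needs $\Omega(n\log n)$ operations to find the active set. Hence the heap procedure is optimal for every nondiagonal limited memory matrix with a bounded number of pairs. We also determine the cost for every diagonal $B$ (Theorem 3.5).
- The same lower bound holds for the second search direction of an explicit run of LMBM-B, in which $B=I+vv^T$ (Theorem 4.3).
- Suppose that $B=I+vv^T$, that two processors hold half of the variables each, and that the data have $b$ bits, where $b$ is at least a certain multiple of $\log n$. Then the active set costs $\Theta(nb)$ bits of deterministic communication and $\Omega(n)$ bits of randomized communication (Theorem 4.4).

For $B=I+vv^T$, known techniques give the exact minimizer of (2) over the box in $O(n)$ operations, or with $O(b\log n)$ bits. Thus the Cauchy point is harder to compute than the solution it is meant to approximate.

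Our deterministic arguments use the component bound of Ben-Or [3]. For randomized trees we adapt the leading monomial argument of Grigoriev, Karpinski, Meyer auf der Heide, and Smolensky [11] and the gradient argument of Grigoriev [10]. We need a version with a small parameter, so we prove it in full.

The paper proceeds as follows. Section 2 defines the problem and gives upper bounds. Section 3 contains the lower bound for an arbitrary matrix. In Section 4, we construct the run of LMBM-B and study communication. Section 5 concludes the paper, and exact minimization is treated in the Appendix.

## 2 Generalized Cauchy Point and Active Set

In this section, we first describe the slope of the model along the path. We then fix the model of computation and record the upper bounds.

### 2.1 Slope along the path

Put $d=-\xi$. The breakpoint of variable $i$ is

$$t_i=\begin{cases}(x_i^u-x_i)/d_i,&\text{if }d_i>0\\ (x_i^l-x_i)/d_i,&\text{if }d_i<0\\ \infty,&\text{if }d_i=0.\end{cases}$$

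The projected path is $x+z(t)$, where $z_i(t)=d_i\min\{t,t_i\}$. The right derivative of $q(z(t))$, which we call the *slope*, is

$$p(t)=\sum_{i:\,t_i>t}d_ir_i(t),\qquad r(t)=Bz(t)-d.\tag{3}$$

Between consecutive breakpoints the slope is affine, and it increases strictly as long as some variable moves. The first local minimizer, as computed by Algorithm 2.2 of [13], is

$$t^c=\min\{t\ge0\mid p(t)\ge0\}.$$

The generalized Cauchy point is $x^c=x+z(t^c)$, and the active set is $\mathcal I_A=\{i\mid x_i^c\in\{x_i^l,x_i^u\}\}$.

If $d_ir_i>0$ when variable $i$ reaches its bound, the slope jumps downwards. Our constructions use many such jumps to keep the slope just below zero.

REMARK 2.1. We often specify a family of instances by vectors $d$ and by positive breakpoints $t_i$ for the indices with $d_i\neq0$. These quantities will be bounded, and the signs of the $d_i$ will be fixed. Such a family can be placed in any given box with $O(n)$ operations. Take a small constant $\kappa>0$ and set $\xi=-\kappa d$. Put $x_i$ at distance $\kappa|d_i|t_i$ from the bound towards which it moves, or at the midpoint if $d_i=0$. Then $x$ is an interior point, the breakpoints are as prescribed, the slope is multiplied by $\kappa^2$, and $\mathcal I_A=\{i\mid t_i\le t^c\}$.

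### 2.2 Model of computation

A *deterministic algorithm* is an algebraic computation tree. Each internal node either applies one of $+,-,\times,/$ to inputs, constants, or earlier results, or branches three ways on the sign of such a number. No division by zero occurs on admissible inputs. A leaf gives the answer, which may be a set of indices or a list of computed numbers. The *cost* is the depth of the tree.

A *randomized algorithm* is a probability distribution on finitely many trees that answers each admissible input correctly with probability at least $2/3$. Its cost is the largest depth.

Arbitrary real constants are allowed. When $B$ and the box are fixed, any preprocessing of them is therefore free. Rounding to integers and operations on digits are not allowed. The constants in our $\Omega$-bounds are absolute. We use two known theorems.

THEOREM 2.1. (Ben-Or [3].) *If a deterministic algorithm of cost $T$ decides membership in $Z\subseteq\mathbb R^N$, then $Z$ has at most $2^{O(T+N)}$ connected components.*

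THEOREM 2.2. (Baur and Strassen [1].) *If a polynomial in $N$ variables is computed by $T$ additions, subtractions, and multiplications, then it and all its first partial derivatives can be computed by $O(T+N)$ such operations.*

### 2.3 Upper bounds

A limited memory matrix has the form $B=\theta I+WHW^T$, and we regard the number of columns of $W$ as a constant. After an initialization of cost $O(n)$, the procedure of [6, 13] spends $O(1)$ arithmetic operations and one heap operation on each breakpoint that it passes. If there are at most $\nu$ breakpoints in $(0,t^c]$, where $2\le\nu\le n$, its cost is

$$O(n+\nu\log n)=O(n+\nu\log\nu).\tag{4}$$

The equality holds because $\nu\log(n/\nu)\le n$.

Some diagonal matrices admit a faster procedure. For diagonal $B$, let $\theta=\min_iB_{ii}$. We call an index *small* if $B_{ii}=\theta$ and *large* otherwise. Formula (3) becomes

$$p(t)=\sum_{i:\,t_i>t}d_i^2(B_{ii}t-1).\tag{5}$$

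ALGORITHM 2.1. *(Cauchy point for a diagonal matrix.)*

*Data:* The point $x$, the bounds, the vector $\xi$, and a positive diagonal matrix with $k$ large indices.

*Step 0:* (*Initialization.*) Discard the indices with $d_i=0$ or $t_i=0$. If none remains, return $t^c=0$. Otherwise, set $t_{end}=\min\{1/\theta,\max_it_i\}$.

*Step 1:* (*Intervals.*) Sort the breakpoints of the large indices. They divide $[0,t_{end})$ into at most $k+1$ half-open intervals. Locate the other breakpoints among these intervals by binary search.

*Step 2:* (*Scan.*) Using running sums of $d_i^2$ and $B_{ii}d_i^2$, compute the left limit of $p$ at the right end of each interval. If no limit is positive, return $t^c=t_{end}$. Otherwise, select the first interval with a positive limit.

*Step 3:* (*Median search.*) Evaluate $p$ at the median of the breakpoints inside the current interval. Keep the left part if the value is nonnegative and the right part otherwise, and update the two sums for the discarded breakpoints. Repeat until no breakpoint is left inside. Return the first point of the remaining closed interval at which $p\ge0$.

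LEMMA 2.3. *Algorithm 2.1 finds $t^c$, and hence $\mathcal I_A$, in $O(n\log(k+2))$ operations.*

PROOF. By (5), we have $p(t_{end})\ge0$. Before $t_{end}$, the terms of the small indices are nonpositive, so their breakpoints cause upward jumps. Thus $p$ increases strictly on each interval of Step 1, which justifies Steps 2 and 3. Step 1 costs $O(n\log(k+2))$. Medians can be found in linear time [4], and each round of Step 3 halves the number of remaining breakpoints. The other steps therefore cost $O(n)$. $\square$

## 3 Complexity Analysis

We first prove a lower bound for an auxiliary comparison problem and then embed this problem in the calculation of the Cauchy point.

Let $K\ge2$, $\ell\ge1$, and $N=K\ell$. Denote by $\mathcal A$ the set of vectors in $\{1,\dots,K\}^N$ in which every value occurs exactly $\ell$ times. Then

$$|\mathcal A|=N!/(\ell!)^K\ge(K/e)^N.$$

Fix any $\Lambda,\eta_0>0$. An input of the *corner problem* is a pair $(y,\eta)\in\mathbb R^N\times(0,\eta_0)$ such that, for some $a\in\mathcal A$,

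$$\Lambda\eta\le|y_i-a_i|\le\tfrac14\qquad\text{for all }i.\tag{6}$$

The vector $a$ is not given to the algorithm. The input is to be accepted if and only if $y_i<a_i$ for all $i$.

LEMMA 3.1. *If a randomized algorithm of cost $T$ solves the corner problem, then $T+N=\Omega(N\log K)$. The constant does not depend on $\Lambda$ or $\eta_0$.*

PROOF. A majority vote reduces the error probability to $1/8$. We remove divisions by carrying numerators and denominators and testing the sign of their product. The new trees have depth $T'=O(T)$ and test only polynomials in $(y,\eta)$. Let $\mathcal P$ be the finite set consisting of the test polynomials that are not identically zero and of their products along paths. Choose an integer $M\ge2$ larger than all their degrees.

For small $\epsilon>0$ and $a\in\mathcal A$, substitute

$$y_i=a_i+\epsilon_ih_i,\qquad \epsilon_i=\epsilon^{M^{i-1}},\qquad \eta=\epsilon^{M^N}.$$

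Different monomials in the expansion of $P\in\mathcal P$ at $(a,0)$ give different powers of $\epsilon$. Therefore,

$$P=\alpha\,\epsilon^{m}\Big(\prod_{i=1}^Nh_i^{e_i}+\epsilon R(h,\epsilon)\Big),$$

where $\alpha\ne0$, $R$ is a polynomial, and $0\le e_i\le M-1$. The exponents $e_i=e_i(P,a)$ add when polynomials are multiplied.

We fix $\epsilon$ so small that $4M\epsilon<1/4$, $\eta<\eta_0$, $\Lambda\eta\le\epsilon_N$, and

$$\operatorname{sign}P=\operatorname{sign}\Big(\alpha\prod_ih_i^{e_i}\Big),\qquad \Big|\frac{\epsilon_i}{P}\frac{\partial P}{\partial y_i}-\frac{e_i}{h_i}\Big|<\frac14\tag{7}$$

for all $P\in\mathcal P$, all $a$ and $i$, and all $h$ whose components satisfy $1/(2M)\le|h_j|\le4M$. This is possible because there are finitely many pairs $(P,a)$ and these $h$ form a compact set.

Let $y^a$ be the point with $h=(-1,\dots,-1)$, and obtain $y^{a,i}$ from it by changing $h_i$ to $1$. The first point must be accepted and the second rejected. By averaging, some tree is correct on both points for at least $3/4$ of the pairs $(a,i)$. Fix this tree. For at least half of the vectors $a$, it accepts $y^a$ and rejects $y^{a,i}$ for all $i$ in a set $J$ with $|J|\ge N/2$.

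Group these vectors by the leaf reached by $y^a$, by the set $J$, and by the components of $a$ outside $J$. Some group $\mathcal A'$ satisfies

$$|\mathcal A'|\ge\tfrac12(K/e)^N\,3^{-T'}\,2^{-N}K^{-N/2}.\tag{8}$$

Let $F$ be the product of the nonzero test polynomials on its common path. For $a\in\mathcal A'$ and $i\in J$, the point $y^{a,i}$ leaves this path. Some factor of $F$ thus has different signs at $y^a$ and $y^{a,i}$. By (7), the $i$th exponent of that factor is odd. It follows that

$$1\le e_i(F,a)\le M-1\qquad\text{for all }a\in\mathcal A'\text{ and }i\in J.$$

Keep $\eta$ fixed and set $y_i=a_i-\epsilon_i$ for $i\notin J$. These values are the same throughout $\mathcal A'$. In the remaining variables, define

$$Z=\Big\{y_J\ \Big|\ F\ne0\ \text{ and }\ \frac12<\frac{\epsilon_i}{F}\frac{\partial F}{\partial y_i}<M\ \text{ for all }i\in J\Big\}.$$

For each $a\in\mathcal A'$, consider the box given by $1/(2M)\le h_i\le4M$, $i\in J$. These boxes are disjoint. By (7), the point with $h_i=1$ for all $i\in J$ belongs to $Z$. No boundary point of the box does, since the $i$th quotient exceeds $M$ when $h_i=1/(2M)$ and is below $1/2$ when $h_i=4M$. Hence $Z$ has at least $|\mathcal A'|$ connected components.

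By Theorem 2.2, membership in $Z$ can be decided in $O(T+N)$ operations. Theorem 2.1 gives $|\mathcal A'|\le2^{O(T+N)}$, and (8) completes the proof. $\square$

Our instances have two *leading variables*, which bring the slope close to zero, and many *test variables* with small components $d_i$. For $y\in(0,N+\frac12)^N$, put

$$j(s)=|\{i\mid y_i\le s\}|.$$

An instance is a *staircase for $y$ with error $\delta$* if there are an increasing affine function $t(\cdot)$ and a number $\rho>0$ with the following properties. The $N$ test variables have breakpoints $t(y_i)$, we have $t(0)>0$, the slope is negative on $[0,t(0)]$, and

$$\big|\,p(t(s))/\rho-(s-1-j(s))\,\big|\le\delta\qquad\text{for }0\le s<N+\tfrac12.\tag{9}$$

We denote the $j$th smallest component of $y$ by $y_{(j)}$.

LEMMA 3.2. *Consider a staircase with error $\delta\le1/2$.*

*(i) If $y_{(j)}\le j-\delta$ for all $j$, then $t^c\ge t(N+\frac12)$.*

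*(ii) If $y_{(j)}>j+\delta$ for some $j$, then $t^c<t(y_{(j)})$.*

PROOF. In case (i), let $0\le s<N+\frac12$ and $j=j(s)$. If $j<N$, then $s<y_{(j+1)}\le j+1-\delta$. If $j=N$, then $s-1-j<-1/2$. In both cases (9) gives $p(t(s))<0$.

In case (ii), take $s$ slightly below $y_{(j)}$. Then $s-1-j(s)\ge s-j>\delta$, and so $p(t(s))>0$. $\square$

Consequently, staircases with error $O(\eta)$ encode the corner problem with $K=N$, for suitable $\Lambda$ and $\eta_0$. Under (6), all test variables are active exactly when the input is to be accepted.

In the next two proofs, the constants in the terms $O(\eta^j)$ may depend on $B$ and $n$, but not on $y$ or $s$.

LEMMA 3.3. *Let $B$ be positive definite and nondiagonal, let $n\ge4$, and put $N=n-2$. For all small $\eta>0$ and all $y\in(0,N+\frac12)^N$, a staircase for $y$ with matrix $B$ and error $O(\eta)$ can be computed from $(y,\eta)$ in $O(n)$ operations.*

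PROOF. We may assume that $B_{12}\ne0$. For $t_0>1/\lambda_{\min}(B)$, put

$$\zeta=\frac{1-B_{22}t_0}{B_{12}}\ne0,\qquad c_i=B_{i1}\zeta+B_{i2}t_0\quad(i\ge3).$$

Let $\mathcal U=\{i\ge3\mid B_{i1}=B_{i2}=0\}$, and let $\mathcal C$ contain the other indices $i\ge3$. For $i\in\mathcal C$, the number $c_i$ is an affine function of $t_0$ that is not identically zero. We fix $t_0$ so that all these numbers are nonzero.

The matrix $G=t_0B_{\mathcal U\mathcal U}-I$ is positive definite. Hence $\frac12g^TGg-\sum_{i\in\mathcal U}\log g_i$ has a minimizer $g>0$, and it satisfies $(Gg)_i=1/g_i$. This is the classical matrix scaling of [18]. If $\mathcal U$ is empty, this step is omitted.

The leading variables are given by

$$t_1=\frac1{2\|B\|},\qquad d_1=\frac{\zeta}{t_1},\qquad t_2=t_0+1,\qquad d_2=1.$$

Note that $t_1<t_0$. For the test variables we set

$$d_i=\begin{cases}\eta^2/c_i,&\text{if }i\in\mathcal C\\ \eta g_i,&\text{if }i\in\mathcal U,\end{cases}\qquad t_i=t(y_{i-2}),$$

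where

$$t(s)=t_0+\eta^2\,\frac{s-1-N-\beta}{B_{22}},\qquad \beta=t_0\sum_{i\in\mathcal C}\frac{B_{2i}}{c_i}.$$

Apart from $y$ and $\eta$, these formulae contain only constants, so they cost $O(n)$ operations.

Let $t=t(s)$ with $0\le s<N+\frac12$. Then $z_1=\zeta$, $z_2=t$, and $z_i=d_i(t_0+O(\eta^2))$ for $i\ge3$. From $r=Bz-d$ we obtain

$$\begin{aligned}r_2&=B_{22}(t-t_0)+\beta\eta^2+O(\eta^4)=\eta^2(s-1-N)+O(\eta^4),\\ r_i&=c_i+O(\eta)&&\text{for }i\in\mathcal C,\\ r_i&=\eta(Gg)_i+O(\eta^2)&&\text{for }i\in\mathcal U.\end{aligned}$$

Each of the $N-j(s)$ moving test variables therefore contributes $\eta^2+O(\eta^3)$ to (3). Adding $d_2r_2$ gives (9) with $\rho=\eta^2$ and $\delta=O(\eta)$.

It remains to check the beginning of the path. For $t<t_1$, we have $p(t)=t\,d^TBd-\|d\|^2\le-\|d\|^2/2$. On $[t_1,t(0)]$ the slope is increasing, and it is negative at $t(0)$ by (9). $\square$

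LEMMA 3.4. *Let $B$ be positive diagonal with $k\ge3$ large indices, and put $K=k-1$. For some $N=K\ell\ge(n-1)/4$ and some $\Lambda,\eta_0>0$, the corner problem reduces in $O(n)$ operations to finding $\mathcal I_A$ for the matrix $B$.*

PROOF. Choose $t_0$ so that $B_{ii}t_0-1$ is negative for the small indices and positive for the large ones. Take one index of each kind as a leading variable, with $t_i=t_0+1$ and $d_i^2=\alpha/|B_{ii}t_0-1|$. Their joint contribution to (5) vanishes at $t_0$, and we choose $\alpha>0$ so that it equals $t-t_0$.

A test variable of *weight* $\omega$ has $d_i=\eta\sqrt{\omega/|B_{ii}t_0-1|}$, where the square root is a constant. While it moves and $t=t_0+O(\eta^2)$, it contributes $\omega\eta^2+O(\eta^4)$ if it is large and $-\omega\eta^2+O(\eta^4)$ if it is small. Unused variables have $d_i=0$.

Suppose first that $k\ge n/2$. Give weight one to the remaining $N=K$ large indices, and let their breakpoints be $t(y_i)$, where $t(s)=t_0+\eta^2(s-1-N)$. Then (9) holds with $\rho=\eta^2$ and error $O(\eta^2)$. There is no breakpoint in $[0,t(0)]$, so the slope is negative there. Lemma 3.2 gives the reduction.

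Suppose next that $k<n/2$. Put $\ell=\lfloor(n-k-1)/K\rfloor\ge1$, so that $N=K\ell\ge(n-k-1)/2\ge(n-1)/4$. Let $t(s)=t_0+\eta^2(s-K-\frac32)$. The remaining $K$ large indices receive weight $\ell+1$ and breakpoints $t(1),\dots,t(K)$. In addition, $N$ small indices receive weight one and breakpoints $t(s_i)$, where $s_i=K+1-y_i$. For $0\le s<K+1$, we obtain

$$p(t(s))/\eta^2=\psi(s)+O(\eta^2),\qquad \psi(s)=s-\tfrac32+|\{i\mid s_i\le s\}|-(\ell+1)\lfloor s\rfloor.$$

Again the slope is negative on $[0,t(0)]$. By (6), exactly $\ell$ of the numbers $s_i$ lie within $1/4$ of each integer $1,\dots,K$.

If $y_i<a_i$ for all $i$, every $s_i$ lies to the right of its nearest integer. Then $\psi(s)\le s-\frac32-\lfloor s\rfloor<-\frac12$, and all test variables become active. Otherwise, some $s_i$ lies to the left of its nearest integer $j$. The left limit of $\psi$ at $j$ is then at least

$$j-\tfrac32+(j-1)\ell+1-(\ell+1)(j-1)=\tfrac12.$$

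Hence the test variable with breakpoint $t(j)$ does not become active. $\square$

We now define $k(B)=n$ if $B$ is nondiagonal. If $B$ is diagonal, $k(B)$ is the number of large indices.

THEOREM 3.5. *Fix a symmetric positive definite matrix $B$ and a bounded box with nonempty interior. In the model of Subsection 2.2, every randomized algorithm that computes $\mathcal I_A$ from $(x,\xi)$ has cost*

$$\Omega\big(n\log(k(B)+2)\big).$$

*A deterministic algorithm attains this order if $B$ is diagonal, or if $B$ is a limited memory matrix with a bounded number of correction pairs.*

PROOF. Let $T$ be the cost. If $x$ is the center of the box and $\xi=0$, the active set is empty. Changing only $\xi_i$ to a large number makes it $\{i\}$. On the first input, the algorithm must therefore read each $\xi_i$ with probability at least $1/3$. An operation reads at most two inputs, so $T\ge n/6$. This proves the claim when $k(B)\le3$.

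In the other cases, Lemmas 3.2–3.4 and Remark 2.1 give an algorithm of cost $T+O(n)$ for a corner problem with $N\ge(n-1)/4$ and $K\ge k(B)-2$. Lemma 3.1 and the inequality $T\ge n/6$ prove the lower bound. The upper bounds are Lemma 2.3 and (4). $\square$

Closeness to the identity does not help. For every $0<\epsilon<1$, the matrix $\operatorname{diag}(1-\epsilon,1,\dots,1)$ has cost $\Theta(n\log n)$, whereas $\operatorname{diag}(1+\epsilon,1,\dots,1)$ has cost $\Theta(n)$.

The next result shows that the finer estimate (4) is also sharp. Its second part is relevant to null steps, during which $x$ does not change and could be preprocessed.

COROLLARY 3.6. *In the setting of Theorem 3.5, let $B$ be nondiagonal.*

*(i) For $2\le\nu\le n$, a randomized algorithm has cost $\Omega(n+\nu\log\nu)$ even if it is required to work only when $(0,t^c]$ contains at most $\nu$ breakpoints.*

*(ii) There is a feasible $x$ such that every deterministic algorithm computing $\mathcal I_A$ from $\xi$ alone has cost $\Omega(n\log n)$.*

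PROOF. For (i), the instances that give $T\ge n/6$ have at most one finite breakpoint. If $\nu\ge4$, we also apply Theorem 3.5 to a nondiagonal principal submatrix of order $\nu$, with $\xi_i=0$ for the other indices.

For (ii), replace each test component $d_i$ in Lemma 3.3 by $d_it_0/t_i=d_i(1+O(\eta^2))$ and keep the breakpoints. The estimates in that proof remain valid. The products $d_it_i$, and hence the point $x$ of Remark 2.1, are now independent of $y$. Fix $\eta$ so that (9) holds with $\delta=1/(8N)$.

We argue as for gap problems in computational geometry [17]. Let $Y$ consist of those $y\in(0,N+\frac12)^N$ for which all test variables are active and $\sum_iy_i\ge N(N+1)/2-1/8$. On $Y$, Lemma 3.2(ii) gives $y_{(j)}\le j+\delta$, and the inequality for the sum then gives $y_{(j)}\ge j-1/4$. Thus $Y$ lies in the disjoint cubes of radius $1/4$ around the permutations $a$ of $(1,\dots,N)$. By Lemma 3.2(i), it contains every point $a-(\delta,\dots,\delta)$. It therefore has at least $N!$ components, and Theorem 2.1 applies. $\square$

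## 4 An Example from LMBM-B

In an actual run, $B$ and $\xi$ are built from the same subgradients and cannot be chosen independently. In this section, we show that hard instances nevertheless occur. The example has short rational data, which also allows us to study communication.

### 4.1 The second iteration

Let $n\ge4$, $N=n-2$, $0<\eta\le1/(4n)$, and $y\in(0,N+\frac12)^N$. We take

$$f(x)=\max\{-x_1,\ v^Tx\},\qquad v=(1,-2,-\eta,\dots,-\eta)^T.$$

Put $U=4+N\eta^2$, $c=1/(U+4)$, and

$$d=c\,(U,4,2\eta,\dots,2\eta)^T,\qquad t(s)=\frac{U+4+\eta^2(s-1)}{2U+4}.$$

All lower bounds equal $-1$. The upper bounds are

$$x_1^u=2,\qquad x_2^u=d_2\,t(N+\tfrac12),\qquad x_{i+2}^u=d_{i+2}\,t(y_i)\quad(i=1,\dots,N).$$

Since $N\eta^2\le1/64$, we have $0.66\le t(s)\le0.67$ for $0\le s\le N+1$, and $0.5\le d_1\le0.501$.

We start Algorithm 2.1 of [13] at the origin with the subgradient $-e_1$, where $e_1$ is the first unit vector. We use the parameters $\gamma=0$, $t_{max}=1$, $C\ge1$, and $\varepsilon<1/4$. The other parameters may have any admissible values.

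LEMMA 4.1. *In its second iteration, LMBM-B computes the Cauchy point for $x=0$, $\xi=-d$, and $B=I+vv^T$. This instance is a staircase for $y$ with error $n^2\eta^2$.*

PROOF. The origin is an interior point, so the projection of subgradients used in [13] is the identity. The first matrix is $I$, and the first direction and trial point equal $e_1$. There we have $f=1$, the subgradient is $v$, and the locality measure is zero. The line search, Algorithm 2.4 of [13], returns a null step.

The correction pair is $(e_1,v+e_1)$. It passes test (38) of [13], which reads $-2+1<0$, and the SR1 update gives $B=I+vv^T$. Aggregation selects the shortest vector on the segment from $-e_1$ to $v$, namely

$$\xi=-(1-2c)e_1+2cv=-d.$$

We have $v^T\xi=\|\xi\|^2=cU\in[\frac12,1]$. Hence

$$\xi^TB^{-1}\xi=\|\xi\|^2-\frac{\|\xi\|^4}{U+2}\ge\frac56\|\xi\|^2>\frac14,$$

and the method neither corrects the matrix nor stops.

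Now let $t=t(s)$ with $0\le s<N+\frac12$. Write $j=j(s)$ and $E=\eta^2\sum_{y_i\le s}(t-t(y_i))$. If $d_F$ is the part of $d$ on the moving variables, then

$$\|d_F\|^2=c^2(U^2+4U-4\eta^2j),\qquad v^Td_F=-c(U-2\eta^2j),\qquad v^Tz=-c(Ut-2E).$$

Substitution in $p=(t-1)\|d_F\|^2+(v^Td_F)(v^Tz)$ gives

$$\frac{p(t(s))}{c^2U\eta^2}=s-1-j-\frac{\eta^2}{U}\Big[(s-1)j+\frac{U-2\eta^2j}{U+2}\sum_{y_i\le s}(s-y_i)\Big].\tag{10}$$

The last term has absolute value at most $n^2\eta^2$. Finally, the slope increases on $[0,t(0)]$ and is negative at $t(0)$. $\square$

The second search direction leads from the origin to a point $\bar x$. This point lies on the segment between $x^c$ and the unconstrained minimizer $z^*$ of (2) with the active variables held at their bounds [13, Subsection 2.4].

LEMMA 4.2. *If $2\in\mathcal I_A$, then $x_1^c>0.57$ and $\bar x_2=x_2^u$. Otherwise, $x_1^c<0.34$ and $\bar x_2<x_2^u$.*

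PROOF. Suppose that $2\in\mathcal I_A$. Then $\bar x_2=x_2^u$, because active variables are held fixed. After $t_2=t(N+\frac12)$ only the first variable moves, and

$$r_1(t)=2cU\big(t-\tfrac12-\bar t\,\big),\qquad \bar t=\frac1U\sum_{i\ge2}v_i^2t_i\in[0.66,0.67].$$

Thus $t^c=\frac12+\bar t$ and $x_1^c=d_1t^c>0.57$.

Suppose that $2\notin\mathcal I_A$. Then $t^c<0.67$, so $x_1^c<0.34$, and only test variables can be active. The free components of $z^*$ satisfy $z_i^*=d_i-\mu v_i$, where $\mu=v^Tz^*$. Define $s^*$ by $t(s^*)=1+\mu/(2c)$. Then $z_i^*=d_it(s^*)$ for every free $i\ge2$, and the equation for $\mu$ becomes

$$s^*-1=\frac{\eta^2}{U+2}\sum_{i+2\in\mathcal I_A}(s^*-y_i).$$

If $s^*\ge2$, the left side is at least $s^*/2$ and the right side is at most $s^*/6$. Hence $s^*<2<N+\frac12$. Both $z_2^*$ and $x_2^c$ are therefore smaller than $x_2^u$, and so is $\bar x_2$. $\square$

THEOREM 4.3. *Consider the second iteration of LMBM-B on the problems above, with $v$ and the bounds as input. In the model of Subsection 2.2, each of the following tasks has randomized cost $\Omega(n\log n)$:*

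*(a) deciding whether the second variable is active;*

*(b) computing $x_1^c$ with absolute error at most $1/10$;*

*(c) computing the search direction.*

PROOF. By Lemma 4.2, an answer to (b) or (c) gives an answer to (a). The input is computed from $(y,\eta)$ in $O(n)$ operations. By Lemmas 3.2 and 4.1, task (a) solves the corner problem with $K=N$. The claim follows from Lemma 3.1. $\square$

### 4.2 Communication

We now allow arbitrary local computation and count only transmitted bits. Let $n$ be even and $B=I+vv^T$. Each of two processors holds $v_i,\xi_i,x_i,x_i^l,x_i^u$ for half of the indices and must determine which of its own variables are active. We say that the data have *$b$ bits* if they are fractions with a known common denominator, and this denominator and all numerators have at most $b$ bits.

We use the set disjointness theorem [12, 20]. If two processors hold vectors $\alpha,\alpha'\in\{0,1\}^m$, then deciding whether $\alpha_l=\alpha_l'=1$ for some $l$ requires $\Omega(m)$ bits, even with shared randomness and error probability $1/3$.

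THEOREM 4.4. *There is a constant $C_0$ such that the following holds for $b\ge C_0\log n$. Determining the active set for $B=I+vv^T$ and $b$-bit data requires $\Omega(n)$ bits of randomized communication with error probability $1/3$. Its deterministic communication complexity is $\Theta(nb)$. Both lower bounds hold for the instances of Subsection 4.1.*

PROOF. Take $\eta=1/(4n)$, so that the staircase error is at most $1/16$. After relabeling, each processor holds one of the first two variables and $m=N/2$ test variables. Denote their parameters by $y_l^A$ and $y_l^B$, $l=1,\dots,m$. If these are multiples of $1/M$ for an integer $M$, the data have $\log_2M+O(\log n)$ bits. With one additional bit, both processors learn whether variable 2 is active.

For the randomized bound, set

$$y_l^A=2l-\tfrac54+\tfrac12\alpha_l,\qquad y_l^B=2l-\tfrac54+\tfrac12\alpha_l'.$$

If $\alpha$ and $\alpha'$ have no common one, then $y_{(j)}\le j-\frac14$ for all $j$. If $\alpha_l=\alpha'_l=1$, then $y_{(2l-1)}=2l-1+\frac14$. By Lemma 3.2, variable 2 is active exactly in the first case. The disjointness theorem gives the bound $\Omega(n)$.

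For the deterministic bound we construct a fooling set [15]. Put $r=\lfloor b/2\rfloor$ and $\Delta=2^{-r}\eta^2/24$. Let each $y_l^A$ be an arbitrary multiple of $2^{-r}$ in $[2l-\frac32,2l-\frac54]$. There are at least $2^{(r-2)m}$ such vectors $y^A$.

We define a matching vector $y^B$ recursively. After the breakpoints belonging to $y_1^A,y_1^B,\dots,y_l^A$ have been passed, the right side of (10) is an increasing affine function of $s$. Its zero $\theta_l$ satisfies $|\theta_l-2l|\le1/16$. Let $y_l^B$ be the largest multiple of $\Delta$ strictly below $\theta_l$. The resulting data have $r+O(\log n)\le b$ bits if $C_0$ is large.

For a matching pair, the slope is negative on each segment $[y_l^A,y_l^B)$ by construction. On the other segments we have $s-1-j(s)\le-1/4$, so it is negative there too. Hence variable 2 is active.

Now take two different vectors $y^A$ and $\tilde y^A$, and let $l$ be the first position where they differ. Their matching vectors agree before position $l$. In the affine function that defines $\theta_l$, the coefficient of $s$ lies in $(0,1]$, and the coefficient of $y_l^A$ is

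$$\frac{\eta^2(U-2\eta^2(2l-1))}{U(U+2)}\ge\frac{\eta^2}{12}.$$

The two zeros therefore differ by at least $2\Delta$, say $\tilde\theta_l\ge\theta_l+2\Delta$. Then $\tilde y_l^B\ge\tilde\theta_l-\Delta>\theta_l$. On the mixed input $(y^A,\tilde y^B)$ the search stops at $t(\theta_l)$, and variable 2 is not active.

If two matching pairs produced the same sequence of messages, both mixed inputs would produce it as well and would receive the same answer. We have just excluded this. Thus at least $(r-2)m-O(1)=\Omega(nb)$ bits are needed. Exchanging all the data gives the upper bound. $\square$

REMARK 4.1. Suppose that an algorithm reads these data in $P$ sequential passes, one variable at a time, and keeps $S$ bits of memory. Two processors can simulate it by exchanging its memory at most $2P$ times. Deciding whether variable 2 is active therefore requires $PS=\Omega(n)$, even with randomization.

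## 5 Conclusions

We have determined the worst-case algebraic cost of the generalized Cauchy point for every positive diagonal matrix and every positive definite limited memory matrix with a bounded number of pairs. A single pair of nonzero off-diagonal entries forces $\Omega(n\log n)$ operations. In this model the heap procedure of L-BFGS-B and LMBM-B is optimal, and no implementation that reproduces the search directions of LMBM-B can have linear worst-case cost per iteration.

The arithmetic bound does not cover radix sorting of fixed-length numbers, and it does not say that typical iterations are expensive. The communication bounds hold for any local computation.

Our bounds concern the *first* local minimizer along the path. They do not apply to rules that accept any point with sufficient decrease. For $B=I+vv^T$, even exact minimization of the model over the box is asymptotically cheaper, as the Appendix shows.

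## Appendix

The following comparison uses the standard reduction of a rank one problem to a scalar equation (see, e.g., [2, 5, 19]). It is included for completeness.

LEMMA A.1. *For $B=I+vv^T$, the minimizer of (2) subject to $x^l\le x+z\le x^u$ can be computed in $O(n)$ operations. In the setting of Theorem 4.4, the processors can compute their components of it deterministically with $O(b\log n)$ bits.*

PROOF. Let $z(\mu)$ be the projection of $-\xi-\mu v$ onto $[x^l-x,x^u-x]$. By the optimality conditions, the minimizer is $z(\mu^*)$, where $\mu^*$ is the zero of

$$\varphi(\mu)=\mu-v^Tz(\mu).$$

Each term $v_iz_i(\mu)$ is continuous, nonincreasing, and piecewise affine with at most two kinks. Hence $\varphi$ is strictly increasing.

We bracket $\mu^*$ by evaluating $\varphi$ at the median of the kinks in the current bracket. Terms with no kink inside the bracket are collected into one affine function. The number of remaining kinks is halved in each round, so the total cost is $O(n)$.

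With two processors, each in turn performs a binary search over its own kinks, while the other supplies its part of $v^Tz(\mu)$. A kink is a quotient of two $O(b)$-bit integers, and a partial sum at a kink has $O(b+\log n)=O(b)$ bits. After $O(\log n)$ messages, $\varphi$ is affine on the bracket. One exchange of its coefficients gives $\mu^*$ to both processors. $\square$
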